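# Collaborative Learning Without Reputations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms that let honest users learn from one another despite a dishonest majority usually keep track of who said what. We show that this knowledge is worth at most a polylogarithmic factor in average regret. We work in the model of Awerbuch and Kleinberg, in which $n$ agents choose among $m$ resources for $T$ trials against an adaptive adversary. We strengthen the adversary in two ways:

(1) Messages have no verifiable author, so a dishonest agent may impersonate anyone, anew in every trial.

(2) The adversary reads every agent's memory, so there are no secret keys.

We assume that honest messages are delivered and that each agent posts at most once per trial. Given $n,m,T$ and $s$, we prove that there is a protocol under which every group of at least $s$ honest agents with equal expected costs has expected regret $O(\sqrt{(n+m)T/s}\,\log^5(nmT))$, averaged over the group. The smaller of this bound and the single-agent bound is optimal up to logarithmic factors, even when all messages are authenticated. The protocol comes from a fixed-point theorem, and we do not show that it can be computed efficiently.

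## 1 Introduction

> *Ask not who said this, but attend to what is said.*
> — Thomas à Kempis

A reputation is a record attached to a name. Online markets and recommendation systems keep such records so that good advice can earn influence and bad advice can lose it. Awerbuch and Kleinberg [3] gave this practice a foundation in learning theory. In their algorithm TrustFilter, each agent treats the others as arms of a bandit and learns whom to follow. A large group of like-minded honest agents then converges in polylogarithmic time, even if most agents lie and the quality of the resources varies adversarially.

The argument needs names that last, and in practice names are fragile.

**Whitewashing.** A user with a bad record can return under a new name [8].

**Impersonation.** A user with a good record can be imitated.

**Leaked secrets.** Signatures prevent imitation only while their keys remain private.

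This paper asks whether reputations are necessary for collaborative learning at all. We find that, as far as average regret is concerned, they are not. A limit on the number of messages suffices.

### 1.1 Our approach

The analysis in [3] rests on one fact: an agent can do almost as well as any particular advisor. Without identities this fact is false. Suppose that two unsigned messages recommend two different resources. In each trial a fresh coin decides which resource is free, and the honest advisor always recommends that one. A reader can only guess. Attaching a history to each message does not help, since a forger can copy the honest history and add his own last line.

We therefore do not try to identify anyone. Each agent maintains beliefs about a single hidden object, the adversary's eventual claim that the protocol did badly. The author of a message is uncertain afresh in every trial, but the claim has only logarithmic entropy. We charge the harm done by forgeries to information gained about the claim. A second argument pays for the exploration that agents perform on one another's behalf.

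### 1.2 Comparison with existing work

#### 1.2.1 Learning with dishonest users

For a group of $s$ agents, TrustFilter has regret $\widetilde O\big(\frac{n+m}{s}T^{2/3}\big)$ per member. It is efficient and does not need to know $s$, two advantages that our protocol lacks. Our bound is smaller and holds for a stronger notion of regret, but our main contribution is the removal of identities.

Later work treats dynamic comparators [2], accept-or-reject decisions [6], large numbers of fake voters [19], and stochastic bandits on graphs [18]. All of it attributes actions or messages to persistent users. Near-optimal rates are also known when all agents are honest; see [13] and its references. We know of no earlier regret guarantee for our model.

#### 1.2.2 Computing without identities

Agreement among processes that share names [7] and secure computation without authentication [4] are related in spirit. If keys stay secret and the adversary is computationally bounded, agents can create pseudonyms by signing their messages. We make neither assumption. The forking histories on our message board resemble branching experts [10], but here the honest branch may fork in every trial.

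#### 1.2.3 Information-theoretic methods

We borrow from Russo and Van Roy [14] the idea of bounding regret through the trace and rank of a matrix. Bayesian bounds are converted to adversarial ones by minimax duality in [5,12]. That conversion would give our agents a shared random secret, so we use a fixed point instead. Lemma 3.4 is related to the selection-bias bounds of [15]. Lemma 3.2 is a version of lazy sampling [9] that may look ahead.

## 2 Statement of the Problem and the Results

There is a set $X$ of $n$ agents and a set $Y$ of $m\ge2$ resources. Honest agents follow the protocol. The others are controlled by a computationally unbounded adversary, who knows the protocol and the entire past, including all past coin tosses. Each of the $T$ trials has three steps.

1. The adversary draws a cost function $c_t:X\times Y\to[0,1]$. Simultaneously, using fresh coins, each honest agent $x$ selects a resource $y_t(x)$. It learns only $c_t(x,y_t(x))$.
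2. Each honest agent submits a message. Having seen these, each dishonest agent submits at most one.
3. Everyone reads the *board* $B_t$, the set of submitted messages, with no indication of authors or order.

A *coalition* is a set $S$ of honest agents, fixed in advance, such that $\mathbf E[c_t(x,y)\mid\text{past}]$ has a common value $\bar c_t(y)$ for all $x\in S$. This is the consistency condition of [3], with the past taken to include private coins. Agents do not know the coalitions. The *regret* of $S$ is

$$R(S)=\frac1{|S|}\sum_{x\in S}\mathbf E\left[\Big(\sum_{t=1}^Tc_t(x,y_t(x))-\min_{y\in Y}\sum_{t=1}^Tc_t(x,y)\Big)^+\right].$$

The minimum is inside the expectation, and one agent's gain cannot offset another's loss. Throughout, $L=\ln(2nmT)$.

### 2.1 Our results

**Theorem 2.1.** *For all $n,m,T$ and $1\le s\le n$ there is a protocol,* Hearsay*, depending only on these four numbers, such that against every adversary, every coalition $S$ with $|S|\ge s$ satisfies*

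$$R(S)=O\left(L^5\sqrt{\frac{(n+m)\,T}{s}}\right).$$

In particular, if $s=\Omega(n+m)$, a horizon of $\varepsilon^{-2}\,\mathrm{polylog}(nm/\varepsilon)$ suffices for regret $\varepsilon$ per trial.

**Theorem 2.2.** *For every protocol, even one using authenticated messages, there are an adversary and a coalition $S$ with $|S|\ge s$ such that $R(S)=\Omega(R^*)$, where*

$$R^*=\min\left\{T,\ \sqrt{mT},\ \sqrt{(n+m)T/s}\right\}.$$

An agent acting alone has regret $\widetilde O(\sqrt{mT})$ [1]. Hence for known $s$ the minimax regret is $\widetilde\Theta(R^*)$, with or without identities.

## 3 The Algorithm Hearsay

### 3.1 Intuition

Agents take random names on a hypercube, and each name looks after a small stock of resources. At the end, the adversary claims that a name $w$ did worse than a resource stocked by a name $u$. Information about that resource should have travelled along a short route from $u$ to $w$.

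Suppose that $k$ messages bear the name of an agent's neighbor. The agent is then uncertain among $k$ histories, so its loss relative to the neighbor is the trace of a matrix of rank at most $k$. The entries of this matrix measure information about the claim. The bound holds trial by trial, so it does not matter that the forgeries keep changing.

An agent that suspects it lies on the route must try resources that may be bad for it. To pay for this, the analysis occasionally passes along a *stand-in* for the agent's own play, in place of the claimed resource. Whatever exploration costs the agents, the stand-ins return to the destination. We must show that stand-ins add little entropy.

Finally, the adversary may concentrate its forgeries near the best resource. Section 4 responds by moving stock.

### 3.2 The relay game

Let $N=2^d$ be the largest power of two not exceeding $\max\{1,s/(6L)\}$. Each honest agent draws a uniform *name* from $V=\{0,1\}^d$. It replaces each cost it observes by a random bit with that mean. After trial $t$ it posts its *transcript*, consisting of its name and its $t$ pairs (resource, bit). Messages of any other form are ignored.

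An agent's *view* before trial $t$ consists of $B_1,\dots,B_{t-1}$ and its own transcript. The protocol is specified by a *rule* $q$, which maps each view to a distribution on $Y$ from which the agent draws its resource.

Messages can be made short. If we also ignore transcripts that do not extend one on the previous board, a post need only give the position of its prefix and one new pair. This takes $O(\log nm)$ bits and does not affect the analysis.

Let $k_t(v)$ be the number of transcripts in $B_{t-1}$ with name $v$, and let $k_1(v)=1$. Put

$$\ell^*=1+\lceil\log_2m\rceil,\qquad h=\frac{4m}{N}+\ell^*,\qquad \kappa_t(v)=h+\sum_{v'\sim v}k_t(v'),$$

where $\sim$ is adjacency in the hypercube. The *route* from $u$ to $w$ is $u_0,\dots,u_d$, where $u_j$ has the first $j$ bits of $w$ and the remaining bits of $u$ (bit fixing, as in [17]). Its *congestion* is

$$\varphi_t(u,w)=\sum_{j=0}^d\kappa_t(u_j).$$

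Section 4 defines *stocks* $Y_t(v)\subseteq Y$. For now we need only that $|Y_t(v)|\le h$ and that $Y_t(v)$ is determined by $B_1,\dots,B_{t-1}$.

The *relay game* has exactly one player for each name, and every player uses $q$. In trial $t$:

1. An *environment* draws a table of bits $b_t(v,z)$, for $v\in V$ and $z\in Y$. The conditional mean $\mu_t(z)$ of $b_t(v,z)$, given the earlier record $\mathcal F_t$ of the game, must not depend on $v$.
2. Each player $v$ independently draws $y_t(v)$ and sees $b_t(v,y_t(v))$.
3. The environment picks a board of at most $n$ transcripts, including those of all the players.

At the end, knowing the whole record, the environment makes a *claim* $C=(u,w,y,I)$. Here $I$ is a possibly empty interval of trials, and $y\in Y_t(u)$ for all $t\in I$. For a parameter $\eta>0$, the environment's payoff is

$$\sum_{t\in I}\big(b_t(w,y_t(w))-b_t(w,y)-\eta\,\varphi_t(u,w)\big).\tag{1}$$

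**Proposition 3.1.** *For every $\eta>0$ there is a rule $q$ under which every environment has expected payoff $O(L^5/\eta+\sqrt{TL})$.*

We write $F^v_t$ for the $\sigma$-field generated by player $v$'s view, and $q^v_t$ for the value of $q$ at that view. All probability spaces in the relay game are finite.

### 3.3 The algorithm Hearsay

Stand-ins will be supplied by the following lemma.

**Lemma 3.2.** *Let $(M_t)_{t\in I}$ be distributions on $Y$ adapted to a finite filtration $(G_t)_{t\in I}$. One can draw a sequence $(g_t)_{t\in I}$, as a randomized function of the final atom, so that $g_t$ has conditional law $M_t$ given $G_t$, and*

$$\Pr(g_{t+1}\ne g_t)=\tfrac12\,\mathbf E\big\|\mathbf E[M_{t+1}\mid G_t]-M_t\big\|_1 .$$

*Proof.* We build a joint law of the atoms $\omega_t$ and the $g_t$. Draw the first atom from its law, and then the first $g_t$ from $M_t$.

Given $(\omega_t,g_t)$, let $\bar M=\mathbf E[M_{t+1}\mid\omega_t]$, and draw $g_{t+1}$ using a maximal coupling of $M_t$ with $\bar M$. Then draw $\omega_{t+1}$ with probability

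$$\Pr(\omega_{t+1}\mid\omega_t)\,M_{t+1}(g_{t+1})/\bar M(g_{t+1}).$$

Given $\omega_t$, the pair $(\omega_{t+1},g_{t+1})$ has law $\Pr(\omega_{t+1}\mid\omega_t)M_{t+1}(g_{t+1})$. By induction the atoms have their original law and both assertions hold. The required randomized function is the conditional law of $g$ given the final atom. $\square$

Set $\delta=1/(22L(d+1))$. A *configuration* consists of an environment, two rules $p$ and $M$, and $d$ kernels from complete records (claim included) to $Y^T$. It defines the following experiment.

- Play the relay game with the rule $q=(1-\delta)p+\delta M$. Let $u_0,\dots,u_d$ be the route of the claim $C=(u,w,y,I)$.
- Given the record, draw *stand-ins* $g^0,\dots,g^{d-1}$ independently from the kernels.
- Define *targets* $\theta^0,\dots,\theta^d\in Y^I$. The sequence $\theta^0$ is constantly $y$. According to an independent coin, $\theta^{j+1}$ is the restriction of $g^j$ to $I$ with probability $\delta$, and is $\theta^j$ otherwise.
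- Draw $J$ uniformly from $\{0,\dots,d\}$, independently of everything else.

A *switch* of a sequence is a time $t$ with $t,t+1\in I$ at which its value changes. We call the configuration an *equilibrium* if the following conditions hold. Conditional laws are constrained only on events of positive probability.

**(E1)** $M^v_t$ is the law of $\theta^J_t$ given $F^v_t$ and $\{t\in I,\ u_J=v\}$. Likewise, $p^v_t$ is the law of $\theta^d_t$ given $F^v_t$ and $\{t\in I,\ u_d=v\}$.

**(E2)** For $j<d$ and $t\in I$, the law of $g^j_t$ given $C$ and $F^{u_j}_t$ is $M^{u_j}_t$. The expected number of switches of $g^j$ is at most $\Gamma_j/2$, where for $0\le j\le d$ we define

$$\Gamma_j=\mathbf E\sum_{t:\ t,t+1\in I}\big\|\mathbf E[M^{u_j}_{t+1}-M^{u_j}_t\mid C,F^{u_j}_t]\big\|_1 .$$

**(E3)** The environment maximizes the expected payoff against $q$.

**Lemma 3.3.** *An equilibrium exists.*

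*Proof.* Represent an environment in sequence form [11]: assign to each partial record the product of the environment's conditional probabilities along it. The constraints on these weights are linear, including the requirement of equal means. So environments form a polytope, and configurations form a compact convex set. The probability of each outcome of the experiment is a polynomial in the configuration. For fixed $q$, the expected payoff is linear in the environment.

Map each configuration to the set of all new configurations such that:

- the new rules satisfy (E1) for the current experiment;
- the new kernels satisfy (E2) for the current law of records and the current $M$;
- the new environment is optimal against the current $q$.

After multiplying through by the probabilities of the conditioning events, these are linear equations and weak inequalities in the new configuration. Their coefficients are continuous in the current one. In particular, $\Gamma_j$ is a sum of absolute values of polynomials. The map therefore has convex values and a closed graph.

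Its values are nonempty. For the kernels, apply Lemma 3.2 conditionally on each value of $C$; the other two requirements are clearly satisfiable. Kakutani's theorem gives a fixed point. $\square$

Hearsay uses the rule $q$ of a fixed equilibrium. This rule is a public table, so the agents share no secret. For the next two subsections we work in the experiment of this equilibrium.

### 3.4 Analysis of the targets

Let $H$ denote entropy in nats, and let $\mathsf h^2(\alpha,\beta)=\sum(\sqrt\alpha-\sqrt\beta)^2$. We use the standard inequalities $\frac14\|\alpha-\beta\|_1^2\le\mathsf h^2\le\mathrm{KL}$ and $\|\alpha-\beta\|_1^2\le2\,\mathrm{KL}$.

Conditioning on an event $A$ changes a measure by relative entropy $\ln(1/\Pr A)$. So if $(G_t)$ is a filtration and $o_t$ is $G_{t+1}$-measurable, the chain rule and data processing give

$$\mathbf E\Big[\sum_t\mathrm{KL}\big(\mathrm{law}(o_t\mid G_t,A)\,\big\|\,\mathrm{law}(o_t\mid G_t)\big)\ \Big|\ A\Big]\le\ln\frac1{\Pr A}.\tag{2}$$

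**Lemma 3.4.** *Let $(G_t)$ be a filtration with $F^v_t\subseteq G_t\subseteq\mathcal F_t$, and let $\Theta$ be any random variable. Define*

$$\Delta^v_t(G)=\sum_zq^v_t(z)\big(\mathbf E[\mu_t(z)\mid G_t,\Theta]-\mathbf E[\mu_t(z)\mid G_t]\big)^2 .$$

*Then for every value $\vartheta$ of $\Theta$,*

$$\mathbf E\Big[\sum_t\Delta^v_t(G)\ \Big|\ \Theta=\vartheta\Big]\le4\ln\frac1{\Pr(\Theta=\vartheta)}.$$

*Proof.* Let $o_t$ be the resource and bit observed by $v$. Let $\alpha,\beta,\gamma,\gamma'$ be its laws given $G_t$, $(G_t,\Theta)$, $\mathcal F_t$ and $(\mathcal F_t,\Theta)$ respectively. Put $\tilde\beta=\mathbf E[\gamma\mid G_t,\Theta]$.

Both $\tilde\beta$ and $\alpha$ draw $z$ from $q^v_t$ and then draw a bit. The means of that bit are the two conditional expectations in the statement. Hence

$$\Delta^v_t(G)\le\mathsf h^2(\tilde\beta,\alpha)\le2\mathsf h^2(\beta,\alpha)+2\mathsf h^2(\beta,\tilde\beta).$$

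Since $\beta=\mathbf E[\gamma'\mid G_t,\Theta]$, convexity gives $\mathsf h^2(\beta,\tilde\beta)\le\mathbf E[\mathsf h^2(\gamma',\gamma)\mid G_t,\Theta]$. Now apply (2) to $(G_t)$ and to $(\mathcal F_t)$. $\square$

The variable $\Theta$ may depend on the future, as claims and stand-ins do.

**Lemma 3.5.** *For every $j$ we have $H(C,\theta^j)\le4L$.*

*Proof.* Let $r$ be the largest expected number of switches of any $\theta^j$. There are at most $e^{2L}$ claims. A sequence with $i$ switches has a prefix-free description by $i+1$ triples (starting time, resource, end flag), and there are at most $e^L$ triples. Writing $\zeta=\theta^J$ and $\Xi=(C,J,\zeta)$, we get

$$H(C,\theta^j)\le(3+r)L,\qquad H(\Xi)\le(4+r)L.$$

It suffices to show that $r\le1$.

Let $\Gamma$ be the average of $\Gamma_0,\dots,\Gamma_d$. Each target is either constant or a stand-in, and the coins select any given stand-in with probability at most $\delta$. By (E2),

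$$r\le\delta(d+1)\Gamma/2.\tag{3}$$

To bound $\Gamma$, fix $v$ and $t$ and drop the superscript $v$. For $i\in\{t,t+1\}$ let $D_i=\{i\in I,\ u_J=v\}$, and let

$$O=D_t\cap D_{t+1}\cap\{\zeta_t=\zeta_{t+1}\}.$$

These events are determined by $\Xi$. By Jensen's inequality, the contribution of $(v,t)$ to $\Gamma$ is at most

$$\mathbf E\Big[\mathbf 1_{D_t\cap D_{t+1}}\big\|\mathbf E[M_{t+1}-M_t\mid F_t,\Xi]\big\|_1\Big].\tag{4}$$

Let $\tilde M_i$ be the law of $\zeta_t$ given $F_i$ and $O$. By (E1), $M_i$ is the law of $\zeta_i$ given $F_i$ and $D_i$. Since $O\subseteq D_i$, it follows that

$$\mathbf E\big[\mathbf 1_O\|M_i-\tilde M_i\|_1\big]\le2\Pr(D_i\setminus O).$$

Put $\xi=\tilde M_{t+1}-\tilde M_t$. Then (4) is at most

$$2\Pr\big((D_t\cap D_{t+1})\setminus O\big)+2\Pr(D_t\setminus O)+2\Pr(D_{t+1}\setminus O)+\mathbf E\big[\mathbf 1_O\|\mathbf E[\xi\mid F_t,\Xi]\|_1\big].$$

The first three terms count switches of $\zeta$ and endpoints of $I$. Summed over $v$ and $t$, they total at most $6r+4$.

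For the last term, let $\alpha,\beta,\alpha_0$ be the laws of the next view given $(F_t,O)$, $(F_t,\Xi)$ and $F_t$ respectively. Summing over next views, we have $\sum\alpha\xi=0$. So on $O$,

$$\Big\|\sum\beta\xi\Big\|_1\le\sum|\sqrt\beta-\sqrt\alpha|\,(\sqrt\beta+\sqrt\alpha)\,\|\xi\|_1\le\tfrac12\mathsf h^2(\beta,\alpha)+\sum(\alpha+\beta)\|\xi\|_1^2 .$$

Now average conditionally on $(F_t,O)$, so that $\beta$ has mean $\alpha$. By Pinsker's inequality, $\sum\alpha\|\xi\|_1^2$ is at most twice the mutual information between the next view and $\zeta_t$. Since $\Xi$ determines $\zeta_t$, this information is at most $\mathbf E\,\mathrm{KL}(\beta\|\alpha)$. The average is therefore at most

$$\tfrac92\,\mathbf E\,\mathrm{KL}(\beta\|\alpha)\le\tfrac92\,\mathbf E\,\mathrm{KL}(\beta\|\alpha_0).$$

Each value of $\Xi$ contributes for only one $v$. By (2), these terms total at most $\frac92H(\Xi)$.

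Altogether,

$$\Gamma\le6r+4+\tfrac92(4+r)L\le22L(1+r).$$

Then (3) gives $r\le(1+r)/2$, so $r\le1$. $\square$

### 3.5 Analysis of the relay game

Write $\mu^v_t=\mathbf E[\mu_t\mid F^v_t]$, and let

$$Z^v_t=\sum_{j=0}^d\Pr(t\in I,\ u_j=v\mid F^v_t),\qquad \Phi=\mathbf E\sum_{t\in I}\varphi_t(u,w)=\sum_{t,v}\mathbf E[\kappa_t(v)Z^v_t].$$

The first part of (E1) says that

$$\sum_{j=0}^d\Pr(t\in I,\ u_j=v,\ \theta^j_t=z\mid F^v_t)=Z^v_tM^v_t(z).\tag{5}$$

By (E2), we also have $\Pr(t\in I,\ u_j=v,\ g^j_t=z\mid F^v_t)\le Z^v_tM^v_t(z)$. The target $\theta^{j+1}$ is a mixture of $\theta^j$ and $g^j$, and $q\ge\delta M$. Therefore

$$\Pr(t\in I,\ u_j=v,\ \theta^i_t=z\mid F^v_t)\le\frac{Z^v_t}{\delta}\,q^v_t(z)\qquad\text{for }i\in\{j,j+1\},\ i\le d.\tag{6}$$

The next lemma shows that consecutive players on the route agree about the cost of a target, although neither knows which messages the other wrote.

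**Lemma 3.6.** *Let $\mathcal E=16\sqrt{\Phi L/\delta}$. For $0\le j<d$,*

$$\Big|\mathbf E\sum_{t\in I}\big(\mu^{u_{j+1}}_t-\mu^{u_j}_t\big)(\theta^{j+1}_t)\Big|\le\mathcal E.$$

*Moreover,*

$$\Big|\mathbf E\sum_{t\in I}\big(\mu^{u_0}_t-\mu_t\big)(y)\Big|\le\mathcal E.$$

*Proof.* Take $\Theta=(C,\theta^{j+1})$. Claims with $u_j=u_{j+1}$ contribute nothing. Fix $v\sim v'$ and let $G_t=F^v_t\vee F^{v'}_t$. For a given $t$, write

$$A=\{t\in I,\ u_j=v,\ u_{j+1}=v'\},\qquad \theta=\theta^{j+1}_t,\qquad \mu^G=\mathbf E[\mu_t\mid G_t].$$

We first compare $\mu^G$ with $\mu^v_t$. Condition on an atom of $F^v_t$. Let $\pi(a)=\Pr(A,\ \theta=a)$, and for $a,z$ in the support of $\pi$ define

$$W(a,z)=\sqrt{\pi(a)\pi(z)}\ \mathbf E\big[\mu^G(z)-\mu^v_t(z)\mid A,\ \theta=a\big].$$

Then $\operatorname{tr}W=\mathbf E[\mathbf 1_A(\mu^G-\mu^v_t)(\theta)]$.

The true transcript of $v'$ is one of the $k_t(v')$ transcripts bearing that name. So the vector $\mu^G-\mu^v_t$ takes at most $k_t(v')$ values on the atom. Up to the scaling of columns, each row of $W$ is a linear combination of these values. Hence

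$$\operatorname{rank}W\le k_t(v'),\qquad |\operatorname{tr}W|\le\sqrt{k_t(v')}\,\|W\|_F .$$

The event $A\cap\{\theta=a\}$ is determined by $\Theta$. So $\mathbf E[\mu_t\mid G_t,\Theta]$ and $\mathbf E[\mu_t\mid F^v_t,\Theta]$ have the same mean on it. In the definition of $W$ we may therefore replace $\mu^G-\mu^v_t$ by

$$\big(\mu^G-\mathbf E[\mu_t\mid G_t,\Theta]\big)+\big(\mathbf E[\mu_t\mid F^v_t,\Theta]-\mu^v_t\big).$$

Bounding $\pi(z)$ by (6) and applying Jensen's inequality gives

$$\|W\|_F^2\le\frac{2Z^v_t}{\delta}\ \mathbf E\big[\mathbf 1_A\big(\Delta^v_t(G)+\Delta^v_t(F^v)\big)\big].$$

Now remove the conditioning and sum over $t,v,v'$. Each value of $\Theta$ determines the pair $(v,v')$. So Lemmas 3.4 and 3.5 give

$$\sum_{t,v,v'}\mathbf E\big[\mathbf 1_A(\Delta^v_t(G)+\Delta^v_t(F^v))\big]\le8H(\Theta)\le32L.$$

Also $\sum_{t,v,v'}\mathbf E[k_t(v')Z^v_t]\le\Phi$. By Cauchy–Schwarz, the total discrepancy between $\mu^G$ and $\mu^v_t$ is at most $8\sqrt{\Phi L/\delta}$.

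The same argument from the side of $v'$, using (6) at position $j+1$, bounds the discrepancy between $\mu^G$ and $\mu^{v'}_t$. Adding the two bounds proves the first assertion.

For the second, take $\Theta=C$, $A=\{t\in I,\ u_0=v\}$ and $\theta=y$. Use $\mathbf E[\mu_t\mid F^v_t,\Theta]$ in place of $\mu^G$. The trace is now $\mathbf E[\mathbf 1_A(\mu_t-\mu^v_t)(y)]$. The support of $\pi$ lies in $Y_t(v)$, so $W$ has rank at most $h\le\kappa_t(v)$. Moreover $\|W\|_F^2\le(Z^v_t/\delta)\,\mathbf E[\mathbf 1_A\Delta^v_t(F^v)]$. Summing as before finishes the proof. $\square$

*Proof of Proposition 3.1.* For $0\le j\le d$ put

$$a_j=\mathbf E\sum_{t\in I}\mu^{u_j}_t(\theta^j_t),\qquad e_j=\mathbf E\sum_{t\in I}\langle\mu^{u_j}_t,M^{u_j}_t\rangle .$$

By (5), both $\sum_ja_j$ and $\sum_je_j$ equal $\sum_{t,v}\mathbf E[Z^v_t\langle\mu^v_t,M^v_t\rangle]$. Thus

$$\sum_{j=0}^d(e_j-a_j)=0.\tag{7}$$

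By (E2), for $j<d$ we have $\mathbf E\sum_{t\in I}\mu^{u_j}_t(\theta^{j+1}_t)=a_j+\delta(e_j-a_j)$. Lemma 3.6 then gives

$$a_{j+1}\le a_j+\delta(e_j-a_j)+\mathcal E,\qquad a_0\le\mathbf E\sum_{t\in I}\mu_t(y)+\mathcal E.$$

By the second part of (E1) and the definition of $q$,

$$\mathbf E\sum_{t\in I}\langle\mu^w_t,q^w_t\rangle=a_d+\delta(e_d-a_d).$$

Add these relations. By (7), the exploration term at the destination cancels against the stand-in terms along the route, leaving

$$\mathbf E\sum_{t\in I}\big(\langle\mu^w_t,q^w_t\rangle-\mu_t(y)\big)\le(d+1)\mathcal E.$$

Replacing $\mu^w_t$ by $\mu_t$ changes the left side by at most $\sqrt{4T\,H(C)}=O(\sqrt{TL})$. This follows from Cauchy–Schwarz and Lemma 3.4 with $\Theta=C$.

Replacing means by realized bits costs a further $O(\sqrt{TL})$. Indeed, for each of the at most $e^{2L}$ fixed triples $(w,y,I)$ the difference is a sum of bounded martingale increments, and Azuma's inequality bounds the expected maximum.

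Since $d=O(L)$ and $1/\delta=O(L^2)$, the expected payoff (1) is at most

$$O\big(L^{5/2}\sqrt\Phi\big)-\eta\Phi+O(\sqrt{TL})\le O\big(L^5/\eta+\sqrt{TL}\big).$$

By (E3), no other environment obtains more. $\square$

### 3.6 Analysis of Algorithm Hearsay

*Proof of Theorem 2.1.* If $N>1$, each name has $|S|/N\ge6L$ holders in $S$ in expectation. By Chernoff bounds, with probability at least $1-1/T$ every name has between $1$ and $2|S|/N$ holders in $S$. For $N=1$ this is certain. Condition on names with this property; the other case contributes at most $1$ to the regret.

For the analysis, round every cost $c_t(x,z)$ to a bit $b_t(x,z)$, whether or not it is observed. Fix $x\in S$, with name $w_x$. Choose a team in $S$ that contains $x$ and has one member for each name.

The team's bit tables and choices, together with the boards, form a record of the relay game. The conditional laws of the tables and boards define a legal environment, because equality of means survives conditioning on less than the entire past. Let this environment make its most profitable claim with destination $w_x$, and call the payoff $\Pi_x$. Then $\Pi_x\ge0$, and Proposition 3.1 gives

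$$\mathbf E\,\Pi_x=O(L^5/\eta+\sqrt{TL}).$$

Let $y^*$ minimize $\sum_t\bar c_t(y)$. Take the intervals $I_\ell$ and sets of names $U_\ell$ that Proposition 4.1 provides for $y^*$. Every claim $(u,w_x,y^*,I_\ell)$ with $u\in U_\ell$ is legal. Averaging over $u$ and summing over $\ell$ gives

$$\sum_t\big(b_t(x,y_t(x))-b_t(x,y^*)\big)\le\ell^*\Pi_x+\eta\Psi(w_x),\tag{8}$$

where

$$\Psi(w)=\sum_\ell\sum_{t\in I_\ell}\frac1{|U_\ell|}\sum_{u\in U_\ell}\varphi_t(u,w)\ \ge 0.$$

By Proposition 4.1, the average of $\Psi$ over $V$ is at most $\Lambda T$, where $\Lambda=O(L^3(n+m)/N)$. Hence the average of $\Psi(w_x)$ over $S$ is at most $2\Lambda T$.

The realized regret of $x$ exceeds the left side of (8) by at most

$$\Big|\sum_t(c_t-b_t)(x,y_t(x))\Big|+\max_y\Big|\sum_t\big(b_t(x,y)-\bar c_t(y)\big)\Big|+\max_y\Big|\sum_t\big(c_t(x,y)-\bar c_t(y)\big)\Big|.$$

This has expectation $O(\sqrt{TL})$ by Azuma's inequality. All our upper bounds are nonnegative, so they also bound the positive part of the regret. Therefore

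$$R(S)=O\big(L^6/\eta+L\sqrt{TL}+\eta\Lambda T\big).$$

Since $N\ge s/(12L)$, we have $\Lambda=O(L^4(n+m)/s)$. Taking $\eta=L\sqrt{s/((n+m)T)}$ completes the proof. $\square$

## 4 A load-balancing lemma

Let $K=(d+1)(h+dn/N)$ and $\Lambda=2K(1+\ln T)$. Since $N\le n$, we have $\Lambda=O(L^3(n+m)/N)$.

**Proposition 4.1.** *There are stocks $Y_t(v)$ of size at most $h$, determined by $B_1,\dots,B_{t-1}$, with the following property. For every sequence of boards and every $y\in Y$, the trials can be partitioned into $\ell^*$ possibly empty intervals $I_\ell$, with associated nonempty sets $U_\ell\subseteq V$, such that $y\in Y_t(u)$ whenever $t\in I_\ell$ and $u\in U_\ell$, and*

$$\sum_\ell\sum_{t\in I_\ell}\frac1{N|U_\ell|}\sum_{u\in U_\ell}\sum_{w\in V}\varphi_t(u,w)\le\Lambda T.$$

*Proof.* For $0\le\ell<\ell^*$, level $\ell$ has $m_\ell=2^{\lceil\log_2m\rceil-\ell}$ *slots*, each holding at most one resource. If $m_\ell\ge N$, every name owns $m_\ell/N$ of these slots. Otherwise, divide the names into $m_\ell$ equal groups, and let each group own one slot jointly. The stock of a name is the contents of its slots, so its size is at most $4m/N+\ell^*=h$.

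Let $f_t(\sigma)$ be the average of $\varphi_t(u,w)$ over owners $u$ of slot $\sigma$ and over $w\in V$. A uniform owner of a uniform slot in a given level is a uniform name. When $u$ and $w$ are independent and uniform, each $u_j$ is uniform. Since $\sum_vk_t(v)\le n$,

$$\sum_{\sigma\text{ in level }\ell}f_t(\sigma)\le m_\ell K.\tag{9}$$

Every resource has a permanent slot in level $0$. At time $t$ we fill the other levels in increasing order. Suppose a resource has occupied slot $\sigma$ of level $\ell$ without interruption since time $a$. Call it *congested* if the average of $f_{t'}(\sigma)$ over $a\le t'\le t$ exceeds $\Lambda$. Level $\ell+1$ holds exactly the congested resources of level $\ell$. Those already there keep their slots, and newcomers take free slots in a fixed order.

We check that there is room. Each resource gives time $t'$ a weight of at most $1/(t-t'+1)$ in its average, and the resources currently in level $\ell$ occupy distinct slots. By (9), their averages sum to at most

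$$m_\ell K(1+\ln T)=m_\ell\Lambda/2.$$

So fewer than $m_\ell/2$ are congested. In particular, none is congested in the last level, which has one slot.

Now fix $y$. Let $a_\ell$ be the start of its uninterrupted stay in level $\ell$ that includes time $T$, or $T+1$ if there is no such stay. Then

$$1=a_0\le a_1\le\dots\le a_{\ell^*}=T+1.$$

Put $I_\ell=[a_\ell,a_{\ell+1}-1]$. If this interval is nonempty, $y$ occupies a single slot $\sigma$ of level $\ell$ throughout it, and is not congested there at its last trial. Hence $\sum_{t\in I_\ell}f_t(\sigma)\le\Lambda|I_\ell|$. Let $U_\ell$ be the set of owners of $\sigma$, or $V$ if $I_\ell$ is empty, and sum over $\ell$. $\square$

## 5 A lower bound

We use the standard calculation of [1], in the form for several observations per trial [16]. Suppose one of $k\ge2$ resources, chosen uniformly, is good. Costs are independent bits of mean $1/2$, except that the good resource has mean $1/2-\varepsilon$, with $\varepsilon\le1/4$. A learner sees at most $i\le k$ costs per trial.

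Compare this with the case of no good resource. Each observation of the good resource contributes at most $3\varepsilon^2$ to the relative entropy. By Pinsker's and Jensen's inequalities, in any trial the learner selects the good resource with probability at most $1/k+2\varepsilon\sqrt{iT/k}$. With

$$\varepsilon=\min\Big\{\tfrac14,\ \tfrac18\sqrt{k/(iT)}\Big\},$$

its expected excess cost over the good resource is at least $\varepsilon T/4$.

*Proof of Theorem 2.2.* First let $s$ honest agents share one such cost table while the others stay silent. Taking $k=m$ and $i=\min\{s,m\}$ gives regret

$$\Omega\Big(\min\Big\{T,\sqrt{T\max\{1,m/s\}}\Big\}\Big).$$

This proves the theorem if $n<64s$.

Otherwise, let $k=\min\{m,\lfloor n/(32s)\rfloor\}\ge2$. Give every agent an independent good resource among the first $k$ and an independent cost table, and let all agents run the protocol. The other agents' tables are independent of the good resource of agent $x$. So the calculation applies to $x$ with $i=1$, whatever messages are exchanged.

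Agents with the same good resource form a class. By Chebyshev's inequality, the class of $x$ has fewer than $s$ members with probability at most $1/8$. Given the classes, the expected excess cost of $x$ lies in $[0,\varepsilon T]$. Hence the cases in which its class has at least $s$ members contribute at least $\varepsilon T/8$.

Averaging over $x$, some assignment has a class of size at least $s$ whose average expected excess cost is at least $\varepsilon T/8$. Declare that class honest, and let the adversary simulate everyone else. This gives regret $\Omega(\min\{T,\sqrt{kT}\})$. The larger of the two bounds is $\Omega(R^*)$. $\square$

The second construction also shows that the limit on messages is essential. With unlimited posts, an adversary could simulate $m$ rival communities, and collaboration would give no polynomial advantage over learning alone.

## 6 Open Problems

We have shown that identities have only polylogarithmic value for the average regret of a coalition whose size has a known lower bound. They may still be valuable in other ways.

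(1) Hearsay is an exponentially large table, whose existence we obtain from a fixed-point theorem. Can a polynomial-time protocol achieve the same regret, or do reputations offer a computational advantage?

(2) Theorem 2.1 bounds the expected regret of all but any fixed fraction of a coalition, by Markov's inequality. It does not protect a particular agent on whom the adversary concentrates its forgeries. Can every member be protected at the same rate?

(3) Our protocol is given $s$. What tradeoff among coalition sizes is achievable without identities when $s$ is unknown?

(4) Our honest agents are present in every trial and remember all the boards. What can be achieved by agents who have little memory, or who read only a sample of each board?
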